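# The Number of Rankings Needed for Monotone Regularized Submodular Maximization with an Unknown Budget

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider maximizing a non-negative monotone submodular function minus a non-negative modular cost when the cardinality budget is revealed only after the computation. An algorithm prepares several rankings of the elements, and each budget is answered by the best prefix that fits. Without costs, the greedy ranking alone attains the ratio $1-1/e$. With costs, we determine how many rankings an algorithm making polynomially many value queries needs for the weak ratio $1-1/e-\varepsilon$. If the budget is known up to a fixed factor $R>1$, the answer is $\Theta(\varepsilon^{-1/2})$. If the budget is arbitrary, it is $(1-2/e+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ for deterministic algorithms, and asymptotically half of that for guarantees in expectation. For every $R\ge2$, it is $\min\{\sqrt{(\ln R)/\varepsilon},1/\varepsilon\}$ up to factors polylogarithmic in $1/\varepsilon$.

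**Key words:** submodular optimization; regularized model; incremental algorithms; query lower bounds

## 1 Introduction

Selection tasks such as summarization and sensor placement often weigh a monotone submodular revenue $f$ against a modular cost $c$. The $k$-Cardinality Constrained Regularized Submodular Maximization ($k$-CCRSM) problem asks for at most $k$ elements maximizing $f-c$. The distorted greedy algorithm [2] finds a set $S$ with $f(S)-c(S)\ge(1-1/e)f(O)-c(O)$ for every feasible $O$. Polynomially many queries cannot improve the coefficient $1-1/e$ [3].

Gong, Gao, Wang, and Yang [1] proposed a multipass streaming algorithm with a different kind of guarantee. Up to an accuracy parameter, it reads

$$f(S)-\gamma\,c(S)\ge(1-1/e)\,(f(O)-c(O)),\qquad\gamma=1/e.\tag{1}$$

For one fixed $k$, distorted greedy applied to the cost $(1-1/e)c$ raises $\gamma$ to $1-1/e$. However, the weights of distorted greedy depend on $k$. In Ref. [1], the budget only sets the range of thresholds and the stopping point. That algorithm discretizes the greedy ranking for $f-c$, and the recursion behind Formula (1) applies to all prefixes of this ranking at once.

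We ask how far Formula (1) can be improved while keeping this property. We allow several insertion-only solutions to be grown side by side, as the second algorithm of Ref. [1] does with two.

**Definition 1** A *ranking* is a sequence of distinct elements, and a *portfolio* is a family of rankings. Let $P(j)$ be the largest value of $f-c$ on a prefix of length at most $j$ in the portfolio, the empty prefix included. A possibly random portfolio is a *$(\rho_1,\rho_2)$-bicriteria approximation on $[k_0,k]$* if

$$\mathbf E\,P(j)\ge\rho_1f(O)-\rho_2c(O)$$

for every integer $j\in[k_0,k]$ and every set $O$ with $|O|\le j$. A *weak $\rho$-approximation* is a $(\rho,1)$-bicriteria approximation.

After the cost is rescaled, Formula (1) corresponds to the pair $(1-1/e,\,e-1)$.

**Definition 2** For $R\in(1,\infty]$, let $m_{\rm det}(\varepsilon,R)$ be the least $m$ such that a deterministic algorithm with polynomially many value queries returns, whenever $k/k_0\le R$, a weak $(1-1/e-\varepsilon)$-approximation on $[k_0,k]$ with at most $m$ rankings. Define $m_{\rm rand}(\varepsilon,R)$ likewise for randomized algorithms.

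Running distorted greedy on a geometric grid of budgets gives $O(1+\varepsilon^{-1}\ln R)$ rankings. We know of no better published bound, and of no published lower bound. Our results, all for monotone $f$ and polynomially many queries, are as follows.

- For one ranking and $\rho_1\to1-1/e$, the optimal $\rho_2$ is $(e^w-1)/w$, where $w=1-1/R$. At $R=\infty$, the discount $1/e$ in Formula (1) is therefore optimal (Theorem 1).
- For fixed $R\in(1,\infty)$, both $m_{\rm det}$ and $m_{\rm rand}$ are $\Theta(\varepsilon^{-1/2})$ (Theorem 2).
- A number of rankings independent of $k$ serves all budgets. As $\varepsilon\to0$, we have $m_{\rm det}(\varepsilon,\infty)\sim(1-2/e)\,\varepsilon^{-1}\ln(1/\varepsilon)$, and randomization saves asymptotically a factor of two (Theorem 3).
- For all $R\ge2$, both numbers equal $\min\{\sqrt{(\ln R)/\varepsilon},1/\varepsilon\}$ up to factors polylogarithmic in $1/\varepsilon$ (Theorem 4).

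The lower bounds allow any memory and any number of passes. The algorithms run in polynomial time, and we do not optimize their passes.

Section 2 reviews earlier work, and Section 3 provides the common tools. Sections 4–7 prove the four results in order, and Section 8 concludes.

## 2 Related Work

### 2.1 Algorithms for a known budget

The weak ratio $1-1/e$ goes back to Sviridenko, Vondrák, and Ward [5]. Feldman [6] introduced time-dependent distortion, and Harshaw et al. [2] gave its discrete form, on which our greedy routines are based. Guarantees of the form $(1-e^{-s},s+o(1))$ appear in Ref. [7]. One-pass algorithms were given in Refs. [8, 9], and the pass complexity without costs is studied in Ref. [10].

Our hard instances hide a set in the manner of Nemhauser and Wolsey [3]. Section 7 uses a relaxation built from observed submodular inequalities, in the spirit of the cutting-plane method of Ref. [15].

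### 2.2 Algorithms for an unknown budget

When $c=0$, every greedy prefix has ratio $1-1/e$ [4]. Incremental maximization [11] studies single rankings without computational limits, and in that setting greedy can be beaten [12]. With costs, the closest result is the greedy algorithm for $f-2c$ of Nikolakaki, Ene, and Terzi [8], which is a single ranking of weak ratio $1/2$. We use their cost scaling in Section 6.

The word "portfolio" comes from work on serving many objectives with few solutions [13]. Dealing geometrically spaced tasks in cyclic order, as we do in Section 6, is familiar from contract scheduling [14].

## 3 Preliminary

**(1) Notation**

The ground set $V$ has $n\ge k$ elements. The function $f$ is non-negative, monotone, and submodular, and the costs $c\ge0$ are given explicitly. Subtracting a constant, we assume $f(\varnothing)=0$. Every truncation $\min\{f,U\}$ is again monotone and submodular. We call $g=f-c$ the *profit*, and write

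$$\alpha=1-1/e,\qquad\sigma=1-2/e,\qquad T_\rho(j)=\max_{|O|\le j}\{\rho f(O)-c(O)\}.$$

**(2) Greedy steps**

For $a,b\ge0$, an *$(a,b)$-step* at $S$ computes the gain $d=\max\{0,\max_v[af(v|S)-bc(v)]\}$ and adds a maximizer to $S$ if $d>0$. Summing over $v\in O$ gives

$$jd\ge a(f(O)-f(S))-b\,c(O)\qquad\text{whenever }|O|\le j.\tag{2}$$

Runs start from $S_0=\varnothing$, and step $t$ has gain $d_t$ and result $S_t$. If every step has $a\le b$, then $c(S_t)\le f(S_t)$.

**Lemma 1** Let $\psi$ be submodular with $\psi(\varnothing)=0$, and let $|X|\le N$. We can order $X$ in polynomial time so that, for each $0\le i\le N$, some prefix of length at most $i$ has value at least $(i/N)\psi(X)$.

**Proof** Pad $X$ to size $N$ with null elements. Since $\sum_{v\in X}\psi(v|X-v)\le\psi(X)$, some $v$ has $\psi(X-v)\ge(1-1/N)\psi(X)$. Put it last and repeat. Finally, discard the null elements. ■

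**(3) Hard instances**

Fix $\delta\in(0,1/2)$ and a list of *types* $(k_i,F_i,C_i)$ with distinct integers $k_i$. Type $i$ has a block $V_i$ of $Mk_i$ elements, each of cost $C_i/k_i$, where $M=\lceil2e\ln(1/\delta)/\delta\rceil$. Its *load* in a set $S$ is $x_i=|S\cap V_i|/k_i$. Define

$$\lambda_S(u)=\sum_{i:F_i>u}x_i,\qquad f(S)=\int_0^\infty\min\{1-\delta,\,1-e^{-\lambda_S(u)}\}\,du.$$

**Lemma 2** Suppose that all $F_i$ lie in a fixed interval $[1,F^*]$ and all $k_i$ lie in $[k_0,k]$, with $k/k_0$ bounded. Fix a polynomial-query algorithm that returns $(\rho_1,\rho_2)$-bicriteria approximations with $m$ rankings, where $\rho_1\le1$. For large $k_0$, its output on this instance satisfies

$$\mathbf E\,P(k_i)\ge(\rho_1-2\delta)F_i-\rho_2C_i\qquad\text{for every }i.$$

**Proof** Let $O$ be a uniformly random $k_i$-subset of $V_i$. Put $\chi(y)=e^{-y}$ on $[0,\delta]$ and $\chi(y)=e^{-\delta}(1+\delta-y)$ on $[\delta,1]$. Obtain $f_O$ from $f$ by replacing $e^{-\lambda_S(u)}$, for $u<F_i$, with

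$$e^{-\lambda_{S\setminus O}(u)}\,\chi(|S\cap O|/k_i).$$

Both factors are non-negative, nonincreasing, and supermodular, so their product is too. Thus $f_O$ is monotone and submodular, as is $f$. Moreover, $f_O(O)=(1-\delta)F_i$ and $c(O)=C_i$.

We have $f_O(S)=f(S)$ if $|S\cap O|\le\delta k_i$. The same holds if $|S\cap V_i|\ge k_i\ln(1/\delta)$, because $\chi(y)\le e^{-y}$ and both integrands are then truncated for $u<F_i$. For a fixed $S$ with $|S\cap V_i|<k_i\ln(1/\delta)$ and $r=\lceil\delta k_i\rceil$,

$$\Pr[|S\cap O|\ge r]\le\binom{|S\cap V_i|}{r}M^{-r}\le2^{-\delta k_i}.$$

Count all output prefixes as queries. Since $n=O(k_0^2)$, a union bound over the run on $f$ shows that the runs on $f$ and $f_O$ agree with probability $1-o(1)$. In both runs $0\le P(k_i)\le F^*$. The guarantee for $f_O$ now gives the claim. ■

Let $\phi(\lambda)=1-e^{-\lambda}-\lambda/e\le\lambda$. The profit in these instances satisfies

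$$g(S)\le\int_0^\infty\phi(\lambda_S(u))\,du+\sum_i(F_i/e-C_i)\,x_i.\tag{3}$$

The maximum of $\phi$ is $\phi(1)=\sigma$. The convex function $\ell=\sigma-\phi$ satisfies

$$e^{-2}\min\{|\lambda-1|,(\lambda-1)^2\}\le\ell(\lambda)\le\sigma(\lambda-1)^2\qquad(\lambda\ge0).\tag{4}$$

Indeed, $\ell(1+y)/y^2=e^{-1}\int_0^1(1-t)e^{-ty}dt$ is decreasing, with value $\sigma$ at $y=-1$ and $e^{-2}$ at $y=1$. Convexity gives the lower bound for $y>1$.

## 4 *k*-CCRSM with a Single Ranking

We first locate Formula (1) among the guarantees of one ranking.

**Theorem 1** Let $R\in(1,\infty]$, $w=1-1/R$, and $\beta(R)=(e^w-1)/w$. When $k/k_0\le R$, one deterministic polynomial-time ranking is an $(\alpha,\beta(R))$-bicriteria approximation. For every $\beta<\beta(R)$, there is an $\varepsilon>0$ such that no randomized polynomial-query algorithm attains $(\alpha-\varepsilon,\beta)$ on all such inputs with one ranking.

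**Proof** Take a $(1,e^{1-t/k})$-step for $t=1,\dots,k$, as in distorted greedy. Let $|O|\le j$ and $\mu=1-e^{-1/j}\le1/j$. By Formula (2) and $d_t\ge0$,

$$f(S_t)-e^{-1/j}f(S_{t-1})-e^{1-t/k}c(S_t\setminus S_{t-1})\ge\mu f(O)-\mu e^{1-t/k}c(O).$$

Multiply by $e^{t/j-1}$ and sum over $t\le j$. The left side is at most $g(S_j)$, and the coefficient of $f(O)$ is $\alpha$. The coefficient of $-c(O)$ is

$$\sum_{t\le j}(e^{t/j}-e^{(t-1)/j})e^{-t/k}\le\int_0^1e^{x(1-j/k)}dx\le\beta(R).$$

For the lower bound, continuity lets us take $R$ finite and rational, with $k=Rk_0$. Choose $\pi>w/e$ with $\beta\pi<(e^w-1)/e$. Use the types $(k_0,1,\pi)$ and $(k,1,0)$, with $\delta=\varepsilon$.

Let $S\subseteq S'$ be the shortest best prefixes for the two budgets, and let $y\le y'$ be their loads of the first type. Their total loads are at most $1-w+y$ and $1+wy'$. Hence

$$g(S)\le1-e^{w-1}+y,\qquad g(S')\le\alpha-(\pi-w/e)y'.$$

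Lemma 2 at budget $k$ gives $\mathbf Ey'\le3\varepsilon/(\pi-w/e)$. At budget $k_0$, it then gives $\beta\pi\ge(e^w-1)/e-O(\varepsilon)$, which is false for small $\varepsilon$. ■

## 5 *k*-CCRSM over a Bounded Range

On a window of relative width $\theta$, the ranking of Theorem 1 has cost coefficient $1+\Theta(\theta)$. We show that two rankings lose only $O(\theta^2)$ in the weak ratio.

### 5.1 Description of Algorithm 1

For a bounded random positive integer $K$ and $\mu\in(0,1]$, the deterministic routine ${\rm Greedy}(K,\mu)$ takes $(a_t,b_t)$-steps with

$$a_t=\mathbf E[(1-\mu)^{K-t};\,K\ge t],\qquad b_t=\Pr[K\ge t].$$

Here $0^0=1$, and $a_t\le b_t$. The routine also returns the affine function

$$\Lambda(j)=\mu\sum_ta_tf(S_{t-1})+\mu j\sum_td_t.$$

**Algorithm 1** Two rankings for a window $[p,q]$

1. For each $i=p,\dots,q$, let $K$ have values in $\{p,q\}$ and mean $i$. Run ${\rm Greedy}(K,1/i)$ to obtain $S_p\subseteq S_q$ and $\Lambda_i$.
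2. Ranking $i$ lists $S_p$, followed by $S_q\setminus S_p$ in the order of Lemma 1 for $g(\cdot|S_p)$ and $N=q-p$.
3. Let $i$ be the largest index whose run has $g(S_p)\ge\Lambda_i(p)$. Return ranking $i$ and, if $i<q$, ranking $i+1$.

### 5.2 Theoretical performance guarantees

The function $\Lambda$ bounds the target at every budget, and the run attains it at one point.

**Lemma 3** We have $\Lambda(1/\mu)=\mathbf E\,g(S_K)$. For $|O|\le j$,

$$\Lambda(j)\ge\mathbf E[1-e^{-\mu K}]\,f(O)-\mu\,\mathbf E[K]\,c(O).$$

**Proof** Summing a geometric series gives $b_t-a_t=\mu\sum_{s>t}a_s$ for $t\ge0$. Therefore

$$\mathbf E\,g(S_K)=\sum_td_t+\sum_t(b_t-a_t)(f(S_t)-f(S_{t-1}))=\sum_td_t+\mu\sum_sa_sf(S_{s-1}).$$

For the inequality, multiply Formula (2) by $\mu$ and sum over the steps. Then use $\sum_{t\ge1}b_t=\mathbf EK$ and $\mu\sum_{t\ge1}a_t=\mathbf E[1-(1-\mu)^K]$. ■

**Lemma 4** If $q\le(1+\theta)p$, then Algorithm 1 is a weak $(\alpha-\theta^2/8)$-approximation on $[p,q]$.

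**Proof** Let $\rho=\alpha-\theta^2/8$. The variable $K/i$ has mean $1$ and variance at most $\theta^2/4$. Taylor's theorem gives $\mathbf E[1-e^{-K/i}]\ge\rho$. Thus $\Lambda_i(j)\ge T_\rho(j)$ for all $j$.

Let $\Pi_i$ interpolate linearly between $g(S_p)$ at $p$ and $g(S_q)$ at $q$. By Lemma 1, ranking $i$ earns at least $\Pi_i(j)$ at each budget $j\in[p,q]$. By Lemma 3, the affine function $\Pi_i-\Lambda_i$ vanishes at $i$.

If index $i$ passes the test in Step 3, this function is non-negative on $[p,i]$. Otherwise it is non-negative on $[i,q]$. Index $p$ passes, so the returned rankings serve $[p,i]$ and $[i+1,q]$. ■

### 5.3 Lower bound

**Lemma 5** For $R<\infty$ and $\varepsilon\le1/25$, we have $m_{\rm rand}(\varepsilon,R)\ge(1-1/R)/(24\sqrt\varepsilon)$.

**Proof** Take $k$ large, $k_0=\lceil k/R\rceil$, and $\delta=\varepsilon/4$. Use a type $(j,1,(1-j/k)/e)$ for each $j\in[k_0,k]$. Let the best prefix $S$ for budget $j$ have total load $\lambda$. Formula (3) gives $g(S)\le\phi(\lambda)+|S|/(ek)$. By Lemma 2, the non-negative quantity

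$$\Delta_j=\ell(\lambda)+(j-|S|)/(ek)$$

has mean at most $3\varepsilon/2$. In expectation, at least half of the budgets therefore have $\Delta_j\le3\varepsilon$. For these, Formula (4) gives $|\lambda-1|\le e\sqrt{3\varepsilon}$, and also $0\le j-|S|\le3e\varepsilon k$.

Every element adds at least $1/k$ to the load. Two such budgets using the same ranking thus differ by at most $(2e\sqrt{3\varepsilon}+3e\varepsilon)k$. For large $k$, one ranking accounts for at most $12\sqrt\varepsilon\,k$ of them. There are at least $(1-1/R)k$ budgets in total. ■

**Theorem 2** For $1<R<\infty$ and $0<\varepsilon\le1/25$,

$$\frac{1-1/R}{24\sqrt\varepsilon}\le m_{\rm rand}(\varepsilon,R)\le m_{\rm det}(\varepsilon,R)\le2+\frac{2\ln R}{\ln(1+\sqrt{8\varepsilon})}.$$

**Proof** Cover the range by consecutive windows $[p,\lfloor(1+\sqrt{8\varepsilon})p\rfloor]$, shortening the last one, and apply Lemmas 4 and 5. ■

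## 6 *k*-CCRSM over All Budgets

To remove the dependence on $R$, we reuse a ranking once its length and cost have become negligible.

### 6.1 Description of Algorithm 2

Let $Z$ be the ranking produced by $(1,5/4)$-steps, and let $Z_i$ be the set after $i$ steps. Define the *scale*

$$U(j)=10\min_{1\le i\le j}\frac ji\,f(Z_i).$$

If $U(1)=0$, Lemma 6 below shows that the empty set meets every target. We assume $U(1)>0$.

A *segment* is a ranking labeled with a budget, called its *date*. To *recycle* segments into $m$ lists, sort them by date and deal them to the lists in cyclic order. Concatenate each list, keep only first occurrences of elements, and add $Z$ as one more ranking.

For small $\varepsilon$, put

$$\zeta=1/\ln(1/\varepsilon),\quad\varepsilon_0=(1-\zeta)\varepsilon,\quad\xi=\zeta\varepsilon/150,\quad\kappa=\varepsilon^{1/6}.$$

The deterministic version uses $\eta=\varepsilon_0/(\sigma+\kappa)$ and $s=0$. The randomized version doubles $\eta$ and draws $s$ uniformly from $[0,1)$.

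**Algorithm 2** A portfolio for $[1,k]$

1. For each $i\le4k$, run ${\rm Greedy}(i,1/i)$ on $\min\{f,U(i)\}$. If $i\ge2$, also run ${\rm Greedy}(i,(1+\kappa)/i)$ on it. Score each output by its truncated profit.
2. Let $G(j)$ be the maximum of $U(j)/50$ and all scores with $i\le j$. Let $\underline G(j)$ be $G(j)$ rounded down to the grid $\{e^{(r+s)\eta}:r\in\mathbb Z\}$.
3. Whenever $\underline G$ first takes a value at some $j\le k$, make an output with $i\le j$ and score $G(j)$, if there is one, a segment of date $j$.
4. Call $p=2^r\le k$ *steep* if $G(4p)\ge e^{\kappa^2/2}G(p)$. For each steep $p$, apply Theorem 2 with accuracy $\varepsilon_0$ to $\min\{f,U(2p)\}$ on $[p,2p]$. Make its rankings segments of date $p$.
5. Recycle the segments into $m$ lists, with $m$ as in Lemma 8.

### 6.2 Theoretical performance guarantees

**Lemma 6** The scale has the following properties.

(a) $U(j)$ is nondecreasing, and $U(j)/j$ is nonincreasing.

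(b) $g(Z_j)\ge U(j)/50$.

(c) If $|O|\le j$ and $c(O)\le\alpha f(O)$, then $f(O)\le U(j)$.

**Proof** Part (a) follows from $U(j+1)=\min\{(1+1/j)U(j),10f(Z_{j+1})\}$. Part (b) follows from $f(Z_j)\ge\frac54c(Z_j)$.

The gains are nonincreasing, so $d_{i+1}\le f(Z_i)/i$. For $i\le j$, Formula (2) yields $f(O)-\frac54c(O)\le2(j/i)f(Z_i)$. Since $\frac54\alpha<\frac45$, part (c) follows. ■

Let $P^*(j)$ be the best profit of a prefix of length at most $j$ of $Z$ or of a segment with date at most $j$. The next lemma applies to any family of segments.

**Lemma 7** Let $0<\xi<1/150$ and $0\le\rho\le\alpha$. Suppose that

(i) every segment of date $j$ has length at most $2j$ and cost at most $2U(j)$;

(ii) at most $m$ segments have dates in any interval $[j,j']$ with $U(j')\le(1+2/\xi)U(j)$;

(iii) $\mathbf E\,P^*(j)\ge T_\rho(j)-\xi U(j)$ for all integers $j\in[k_0/2,k]$.

Then recycling into $m$ lists gives a weak $(\rho-150\xi)$-approximation on $[k_0,k]$.

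**Proof** By (ii), the scale grows by a factor above $1+2/\xi$ between consecutive segments of a list. By Lemma 6(a), so does the date. Summing geometric series, the material before a segment of date at most $j$ has length at most $\lfloor\xi j\rfloor$ and cost at most $\xi U(j)$.

Let $j^-=j-\lfloor\xi j\rfloor$. Monotonicity of $f$ gives $P(j)\ge P^*(j^-)-\xi U(j)$. Lemma 1 gives $T_\rho(j^-)\ge(1-\xi)T_\rho(j)$, and Lemma 6(c) gives $T_\rho(j)\le U(j)$. Hence

$$\mathbf E\,P(j)\ge T_\rho(j)-3\xi U(j).$$

As $U(j)\le50P(j)$, we obtain $\mathbf E\,P(j)\ge(1-150\xi)T_\rho(j)\ge T_{\rho-150\xi}(j)$. ■

**Lemma 8** The segments of Algorithm 2 satisfy (i)–(iii) with $\rho=\alpha-\varepsilon_0$ and $m=(1+o(1))\ln(1/\varepsilon)/\eta$.

**Proof** Condition (i) holds because the cost of each run is at most its truncated value, and $U(2p)\le2U(p)$.

For (ii), let $L=\ln(1+2/\xi)\sim\ln(1/\varepsilon)$. The function $G$ is nondecreasing, and $U/50\le G\le U$. Step 3 therefore contributes at most $2+(L+\ln50)/\eta$ segments to $[j,j']$. Summing over the powers of two $p\in[j,j']$ gives

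$$\sum_p\ln\frac{G(4p)}{G(p)}\le2\ln\frac{G(4j')}{G(j)}\le2(L+\ln200).$$

So $O(L/\kappa^2)$ of them are steep, and Step 4 contributes $O(L\varepsilon^{-5/6})=o(L/\eta)$ segments.

For (iii), let $|O|\le j$, $F=f(O)$, $C=c(O)$, and $T=\alpha F-C$. We may assume $T>0$. By Lemma 6(c), the truncations used below leave $f(O)$ unchanged. Lemma 3 gives $G(j)\ge T$, while Step 3 and Lemma 6(b) give $P^*(j)\ge\underline G(j)$.

Suppose first that $C\ge(1/e-\kappa)F$, so that $T\le(\sigma+\kappa)F$. Rounding loses at most a fraction $\eta$, and at most $\eta/2$ on average over a uniform $s$. Both versions thus have $\mathbf E\,P^*(j)\ge T-\varepsilon_0F$.

Now suppose that $C<(1/e-\kappa)F$. Lemma 3, applied to the second run with $i=2j$, gives

$$G(2j)\ge(1-e^{-1-\kappa})F-(1+\kappa)C\ge T+\Big(1-\frac1{2e}\Big)\kappa^2F\ge(1+\kappa^2)T.$$

If $G(j)\ge e^\eta T$, then $P^*(j)\ge T$. Otherwise $G(2j)\ge e^{\kappa^2/2}G(j)$, because $\eta=O(\kappa^6)$. The power of two with $p\le j<2p$ is then steep, and Step 4 earns at least $T-\varepsilon_0F$. ■

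### 6.3 Lower bound

Keep $\zeta=1/\ln(1/\varepsilon)$, and now set

$$\delta=\zeta\varepsilon,\qquad L=\ln\frac{\zeta^2}{16e^2\varepsilon},\qquad D=\lceil e^L/\delta\rceil.$$

For $0\le i\le L/\delta$, use the type with $k_i=k_0D^i$, $F_i=e^{i\delta}$, and $C_i=F_i/e$. The range of budgets is $\exp(O(\varepsilon^{-1}\ln^3(1/\varepsilon)))$.

Run a weak $(\alpha-\varepsilon)$-approximation algorithm, and let $S_i$ be a best prefix for budget $k_i$. Define

$$\Delta_i=\frac1{F_i}\int_0^{F_i}\ell(\lambda_{S_i}(u))\,du\ge0.$$

Types after $i$ have total load at most $1/D$ in $S_i$. Formula (3) thus gives $g(S_i)\le(\sigma-\Delta_i+\delta)F_i$. By Lemma 2,

$$\mathbf E\,\Delta_i\le\varepsilon+3\delta.\tag{5}$$

A ranking that serves one budget well can gain almost nothing by being extended, since new elements also overload the region it has already covered.

**Lemma 9** Let $i<i'$. If $S_i$ and $S_{i'}$ are prefixes of one ranking and $\Delta_i,\Delta_{i'}\le2\varepsilon$, then

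$$\Delta_{i'}\ge(\sigma-2\zeta)(1-F_i/F_{i'}).$$

**Proof** Let $x$ be the total load of the types after $i$ in $S_{i'}\setminus S_i$. If $x>0$, then $S_i\subset S_{i'}$, and $\lambda_{S_{i'}}\ge\lambda_{S_i}+x$ on $[0,F_i)$. At each point, one of these two values is at distance at least $x/2$ from $1$. Formula (4) gives

$$e^{-2}\min\{1,x/2\}^2F_i\le\Delta_iF_i+\Delta_{i'}F_{i'}\le4\varepsilon e^LF_i.$$

Thus $x\le\zeta$. On $[F_i,F_{i'})$, we have $\lambda_{S_{i'}}\le x+1/D\le2\zeta$, so $\ell(\lambda_{S_{i'}})\ge\sigma-2\zeta$. Integrating proves the claim. ■

**Theorem 3** As $\varepsilon\to0$,

$$m_{\rm det}(\varepsilon,\infty)=\Big(1-\frac2e+o(1)\Big)\frac{\ln(1/\varepsilon)}\varepsilon,\qquad m_{\rm rand}(\varepsilon,\infty)=\Big(\frac12-\frac1e+o(1)\Big)\frac{\ln(1/\varepsilon)}\varepsilon.$$

**Proof** Lemmas 7 and 8 give the upper bounds.

For the lower bounds, let $\sigma'=\sigma-2\zeta-2\varepsilon$ and $0\le t\le2\varepsilon$. By Lemma 9 and $-\ln(1-y)\le y/(1-y)$, indices with $\Delta_i\le t$ that use the same ranking differ by at most $t/(\sigma'\delta)$. With $m$ rankings, the fraction of all indices having $\Delta_i\le t$ is therefore at most $m(t+\delta)/(\sigma'L)$.

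For a deterministic algorithm, Formula (5) makes this fraction $1$ at $t=\varepsilon+3\delta$. Hence $m\ge\sigma'L/(\varepsilon+4\delta)$.

For a randomized algorithm, averaging Formula (5) over $i$ gives

$$\varepsilon+3\delta\ge\int_0^{2\varepsilon}\Big(1-\frac{m(t+\delta)}{\sigma'L}\Big)dt=2\varepsilon-\frac{2m\varepsilon(\varepsilon+\delta)}{\sigma'L}.$$

Both claims follow from $\delta=o(\varepsilon)$, $\sigma'\to\sigma$, and $L\sim\ln(1/\varepsilon)$. ■

Equivalently, the best weak ratio of a deterministic polynomial-query algorithm with $m$ rankings is $1-1/e-(1-2/e+o(1))(\ln m)/m$.

## 7 *k*-CCRSM over an Intermediate Range

The upper bound of Theorem 2 is linear in $\ln R$. Mixing the solutions for two budgets often beats the target, and this surplus reduces the dependence to $\sqrt{\ln R}$.

### 7.1 Description of Algorithm 3

We first treat one scale. Assume $f\le1$, let $\nu\in(0,1/2)$ and $\theta=\sqrt\nu$, and consider budgets in $[p,q]$ with $p\ge2/\nu$.

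A *two-phase run* is specified by integers $a,b\in[p,q]$ and $n_1,n_2\ge0$ with $n_1+n_2\le2q$. Put $\mu_t=1/a$ for the first $n_1$ steps and $\mu_t=1/b$ for the remaining $n_2$. Step $t$ is an $(\omega_t,1)$-step, where $\omega_t=\prod_{r>t}(1-\mu_r)$.

**Algorithm 3** Segments for one scale

1. Perform all two-phase runs. Let $G(z)$ be the best profit of a run with at most $z$ steps.
2. Let $\hat T(j)$ be the maximum of $\alpha F-C$ subject to $0\le F\le1$, $C\ge0$, and $jd_t\ge\omega_t(F-f(S_{t-1}))-C$ for every step of every run.
3. The first *trigger* is $p$. At a trigger $b$, create at most three segments of date $b$: the output of Algorithm 1 on $[b,\lfloor(1+\theta)b\rfloor]$, and a set attaining $G((1+\theta)b)$.
4. The next trigger, if any, is the least integer $j\in((1+\theta)b,q]$ with $\hat T(j)>G((1+\theta)b)+2\nu$.

### 7.2 Theoretical performance guarantees

The constraints in Step 2 are linear in $(j,F,C)$. Thus $\hat T$ is concave and nondecreasing, with values in $[0,1]$. Formula (2) gives $\hat T\ge T_\alpha$. By Lemma 4 and Step 4, the segments of date at most $j$ earn at least $T_\alpha(j)-2\nu$ at every $j\in[p,q]$. It remains to count the triggers.

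Let $(F_j,C_j)$ attain $\hat T(j)$, and put $B_j=F_j/e-C_j$. Then $\hat T(j)=\sigma F_j+B_j$.

**Lemma 10** If $F_a\le F_b$, $x,y\ge0$, and $xa+yb\le z\le2q$, then

$$G(z)+\nu\ge F_a\phi(x+y)+(F_b-F_a)\phi(y)+xB_a+yB_b.\tag{6}$$

**Proof** Take $n_1=\lfloor xa\rfloor$ and $n_2=\lfloor yb\rfloor$. In step $t$, the quantity $\omega_tf(S_t)-c(S_t)$ increases by

$$d_t+\mu_t\omega_tf(S_{t-1})\ge(\omega_t-\omega_{t-1})F-\mu_tC,$$

where $(F,C)$ is $(F_a,C_a)$ in the first phase and $(F_b,C_b)$ in the second. Write $Q_1=(1-1/a)^{n_1}$ and $Q_2=(1-1/b)^{n_2}$. The final profit is at least

$$F_a(1-Q_1Q_2)+(F_b-F_a)(1-Q_2)-xC_a-yC_b.$$

Replacing $Q_1,Q_2$ by $e^{-x},e^{-y}$ increases this by at most $2/p\le\nu$, and gives the right side of Formula (6). ■

**Lemma 11** The number of triggers is $O\big(\nu^{-1/2}(\ln(1/\nu)+\sqrt{\ln(q/p)})\big)$.

**Proof** For a trigger $b$ with successor $b'$, let $s_b=\hat T(b')-\hat T(b)$. Lemma 10 gives $G(b)+\nu\ge\hat T(b)$, so Step 4 implies $s_b>\nu$. Step 4 also implies that

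$$\text{the right side of Formula (6) is at most }\hat T(b)+s_b\text{ for every mixture with }z\le(1+\theta)b.\tag{7}$$

Fix a power of two $s\in(\nu,1]$ and consider the triggers with $s/2<s_b\le s$. Keep every sixteenth one, so that $\hat T$ rises by at least $8s$ between kept triggers. We prove three facts about them.

*First, $|B_b|\le2s/\theta$.* Apply (7) with $a=b$, $x=0$, and $y=1\pm\theta$. By Formula (4), $\theta|B_b|\le s+\nu\le2s$.

*Second, if $a<b$ and $\tau=\hat T(b)-\hat T(a)$, then $B_a-B_b\le6\sqrt{s\tau}$.* Suppose that $h=B_a-B_b>0$. Then $\sigma(F_b-F_a)=\tau+h$. With $y=1-x$, Formulas (4) and (7) give

$$s\ge xh-x^2(\tau+h)\qquad(0\le x\le1).$$

Taking $x=h/(2\tau+2h)$ gives $h^2\le4s(\tau+h)$. Hence $h\le4s+2\sqrt{s\tau}\le6\sqrt{s\tau}$.

*Third, let $a<b<a'$ and $\tau=\hat T(a')-\hat T(a)$. If $B_{a'}-B_a\le\tau/2$, then the chord slope of $\hat T$ on $[a,b]$ is at least $6/5$ times that on $[b,a']$.* Here $\sigma(F_{a'}-F_a)\ge\tau/2$. Put

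$$y=\frac{b-a}{a'-a},\qquad v=\frac{\hat T(b)-\hat T(a)}\tau.$$

Concavity gives $v\ge y$, and the spacing of kept triggers gives $s\le v(1-v)\tau/4$. By Formula (4), $\phi(y)-\sigma y\ge\sigma y(1-y)$. Apply (7) at $b$ to the mixture of $a$ and $a'$ with weights $1-y$ and $y$. It gives $v\tau+s\ge y\tau+y(1-y)\tau/2$, so

$$v-y\ge\tfrac12y(1-y)-\tfrac14v(1-v)\ge\tfrac12y(1-v)-\tfrac14v(1-y).$$

The ratio of the slopes is $r=v(1-y)/(y(1-v))$. Division by $y(1-v)$ gives $r-1\ge1/2-r/4$, that is, $r\ge6/5$.

Now move through the kept triggers two at a time. Call a move *exceptional* if the hypothesis of the third fact holds. Chord slopes are nonincreasing and lie in $[\nu/q,1/(\theta p)]$. So there are at most $J=O(\ln(q/(p\nu)))$ exceptional moves. Since there are at most $1/s$ moves in total, at most $\sqrt{J/s}$ are exceptional.

By the second fact and the Cauchy–Schwarz inequality, exceptional moves lower $B$ by at most $6\sqrt{sJ}$ in total. Each other move raises $B$ by at least $8s$. By the first fact, the net change is at most $4s/\theta$. There are thus $O(1/\theta+\sqrt{J/s})$ moves. Summing over $s$ proves the lemma. ■

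### 7.3 Lower bound

We combine the two preceding hard instances.

**Lemma 12** There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon$ be small, $D=\lceil2/\varepsilon\rceil$, and $H$ an integer with $1\le H\le c_0/\varepsilon$. Then $m_{\rm rand}(\varepsilon,2D^{H-1})=\Omega(\sqrt{H/\varepsilon})$.

**Proof** Put $\eta=\sqrt{\varepsilon/H}$, $\delta=\varepsilon/2$, $F_r=1+r/H$, and $K_r=KD^r$ for a large integer $K$. For $r=1,\dots,H$, group $r$ has a type $(j,F_r,F_r/e-\eta j/K_r)$ for every integer $j\in(K_r/2,K_r]$.

Consider a best prefix $S$ for a budget $j$ of group $r$. Let $y$ be its load from earlier groups, $x$ its load from groups $r,\dots,H$, and $N$ its number of elements from group $r$. The load from later groups is at most $2/D\le\varepsilon$. Define

$$\Delta=\ell(x+y)+\ell(x)/H+\eta(j-N)/K_r\ge0.$$

We have $\lambda_S=x+y$ on $[0,1)$ and $\lambda_S=x$ on $[F_{r-1},F_r)$. Formula (3) therefore gives

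$$g(S)\le\sigma F_r+\eta j/K_r-\Delta+\eta y+2\varepsilon.$$

By Formula (4),

$$y\le|x+y-1|+\max\{0,1-x\}\le2e\sqrt{H\Delta}+e^2\Delta.$$

For small $\varepsilon$, this implies $\eta y\le4e^2\varepsilon+\Delta/2$. Lemma 2 gives $\mathbf E\,g(S)\ge\sigma F_r+\eta j/K_r-4\varepsilon$, so $\mathbf E\Delta\le72\varepsilon$.

Call $j$ *served* if $\Delta\le144\varepsilon$, which has probability at least $1/2$. For small $c_0$, a served budget has

$$|x-1|,\ |x+y-1|\le12e\sqrt{H\varepsilon}\le1/5.$$

Its prefix thus has load at least $4/5-\varepsilon$ from its own group, at most $2/5$ from earlier groups, and at most $\varepsilon$ from later groups. Prefixes serving different groups cannot be nested, so each ranking serves only one group.

Within group $r$, nested prefixes satisfy $|N-N'|\le K_r|x-x'|$, and a served budget has $j-N\le144\sqrt{H\varepsilon}\,K_r$. One ranking therefore serves an $O(\sqrt{H\varepsilon})$ fraction of one group. Averaging over the groups gives $m\cdot O(\sqrt{H\varepsilon})/H\ge1/2$. ■

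**Theorem 4** Let $\varepsilon$ be sufficiently small, $R\in[2,\infty]$, and $W=\min\{\sqrt{(\ln R)/\varepsilon},1/\varepsilon\}$. With absolute implied constants,

$$\Omega\big(W/\sqrt{\ln(1/\varepsilon)}\big)\le m_{\rm rand}(\varepsilon,R)\le m_{\rm det}(\varepsilon,R)\le O\big(W\ln^2(1/\varepsilon)\big).$$

**Proof** For the lower bound, apply Lemma 12 with the largest $H\le c_0/\varepsilon$ satisfying $2D^{H-1}\le R$.

If $W=1/\varepsilon$, the upper bound follows from Theorem 3. Otherwise, put $\xi=\varepsilon/150$ and $\nu=\xi/4$. Theorem 2 handles budgets below $4/\nu$ with $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ rankings, so we may assume $k_0\ge4/\nu$.

Split the integers in $[k_0/2,k]$ into maximal intervals on which $\lfloor\log_2U\rfloor$ is constant. On each interval $[p,q]$, truncate $f$ at $2U(p)$, divide $f$ and $c$ by $2U(p)$, and run Algorithm 3. By Lemma 6(c), truncation preserves $T_\alpha(j)$ on this interval. The loss is at most $4\nu U(p)\le\xi U(j)$, and each segment costs at most $2U(p)$.

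Conditions (i) and (iii) of Lemma 7 thus hold with $\rho=\alpha$. An interval in condition (ii) meets $O(\ln(1/\varepsilon))$ of the intervals $[p,q]$. Lemmas 7 and 11 now give the upper bound. ■

## 8 Conclusion

For monotone revenue and polynomially many queries, the discount $1/e$ of Ref. [1] is the best that one ranking for all budgets can combine with the ratio $1-1/e$. Coming within $\varepsilon$ of the known-budget guarantee takes $\Theta(\varepsilon^{-1/2})$ rankings on a fixed range. Over all budgets it takes $\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$ rankings, with the leading constants given in Theorem 3. The logarithmic gap in Theorem 4 and the corresponding question for nonmonotone revenue are left open.
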